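# Data-Driven Truncation and Geyer's Variance Estimators under Summability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective sample size of a Markov chain average is usually estimated by summing sample autocovariances up to a lag chosen from the same data. Geyer's initial sequence estimators are the standard example. Geyer (1992) proved that they are asymptotically conservative and left open whether they are consistent when the autocovariances are merely summable. We prove that all three converge in probability to the asymptotic variance under that hypothesis, for every ergodic reversible chain and every square-integrable statistic. The statistic may be unbounded, with no moment beyond the second, while the chain has no spectral gap and no mixing rate. The result follows from a theorem that covers every selection rule at once: truncated autocovariance sums are consistent uniformly over all truncation points of order $o(n)$. The main tool is a maximal inequality over truncation points with no logarithmic loss, in which the chain enters only through the variance and the integrated autocorrelation time of the statistic.

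## 1 Introduction

The precision of a Markov chain average is governed by the integrated autocorrelation time $\tau_{\rm int}(g)$ of the statistic being averaged. This can be finite even when the relaxation time of the chain is infinite. Habib and Shihab (2026) build certificates for voting classifiers on the distinction between the two times. They read $\tau_{\rm int}(g)$ from the spectral measure of the statistic and recover it from batch means, without knowledge of the dependence scale. Their block lengths are fixed in advance or chosen from a declared grid by a union bound.

We study $\tau_{\rm int}(g)$ in a problem they do not consider. The estimators of Geyer (1992), on which the effective sample sizes reported by Stan are based, add pairs of sample autocovariances until a pair fails to be positive. Their published guarantee is one-sided: $\liminf\hat\sigma^2\ge\sigma^2$. Geyer noted that it was unclear whether any of them is consistent if only summability is assumed, and Berg and Song (2023) still list the one-sided bound as the only result known to them.

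The difficulty is selection. The rule keeps favorable noise and stops at unfavorable noise. With second moments alone, a few short bursts can dominate a sample autocovariance, so a union bound over lags is unavailable. A martingale approximation does not suffice either, since the quadratic sums of a martingale along nested partitions can be unbounded (Monroe 1976).

We prove three statements. First, one maximal inequality controls all truncation points. Second, truncated sums are uniformly consistent up to any lag $o(n)$. Third, Geyer's rule stops at a lag $o_P(n)$, which answers his question. The proofs also use a batch decomposition and a union bound, but the path itself supplies the grid.

## 2 Setting and Related Work

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary, ergodic, reversible Markov chain on a standard Borel space, with kernel $P$ and marginal $\pi$. Let $g\in L^2(\pi)$ be nonconstant. We assume $\pi g=0$ without loss of generality and write $g_t=g(Z_t)$. If $\nu$ is the spectral measure of $g$, the autocovariances and their pair sums are
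$$
\gamma_k=\int\rho^{|k|}\,\nu(d\rho),\qquad \Gamma_k=\gamma_{2k}+\gamma_{2k+1}=\int\rho^{2k}(1+\rho)\,\nu(d\rho).
$$
Thus $(\Gamma_k)$ is nonnegative, nonincreasing and convex. Put $\mathcal E(w)=\langle w,(I-P)w\rangle$ and
$$
\|g\|_{-1}^2=\sup_w\{2\langle g,w\rangle-\mathcal E(w)\}=\int\frac{\nu(d\rho)}{1-\rho}.
$$

**Definition 1 (Summability).** The statistic $g$ is *summable* if the series $\sum_{k\ge0}\gamma_k$ converges.

In that case $\nu(\{\pm1\})=0$ and $\|g\|_{-1}^2=\sum_k\Gamma_k<\infty$. The asymptotic variance is
$$
\sigma^2=\sum_{k\in\mathbb Z}\gamma_k=2\|g\|_{-1}^2-\gamma_0=\gamma_0\,\tau_{\rm int}(g)>0 .
$$
Let $\bar g$ be the mean of $g_1,\dots,g_n$, and define
$$
\hat\gamma_k=\frac1n\sum_{t=1}^{n-|k|}(g_t-\bar g)(g_{t+|k|}-\bar g),\qquad
\hat V(M)=\sum_{|k|<M}\hat\gamma_k,\qquad V(M)=\sum_{|k|<M}\gamma_k .
$$

**Definition 2 (Initial sequence estimators).** Let $\hat\Gamma_k=\hat\gamma_{2k}+\hat\gamma_{2k+1}$ and $\hat m=\min\{k\ge0:\hat\Gamma_k\le0\}$. The *positive* sequence is $\hat\Gamma_k\mathbf 1\{k<\hat m\}$. The *monotone* sequence is its running minimum, and the *convex* sequence is the greatest convex minorant of the monotone one. Each estimator is $-\hat\gamma_0$ plus twice the sum of its sequence, so $\hat\sigma^2_{\rm conv}\le\hat\sigma^2_{\rm mono}\le\hat\sigma^2_{\rm pos}$.

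The closest earlier result is Theorem 3.2 of Geyer (1992). Kosorok (2000) and Dai and Jones (2017) give multivariate versions with the same one-sided conclusion. Berg and Song (2023) prove strong consistency of a different shape-constrained estimator, assuming a spectral gap and a tuning parameter adapted to it.

For batch means and lag windows with deterministic bandwidths, consistency is known under mixing-rate and moment conditions (Damerdji 1991; Flegal and Jones 2010; Vats, Flegal and Jones 2018). Andrews (1991) and de Jong and Davidson (2000) allow random bandwidths that are comparable to a deterministic sequence. Summability supplies no such sequence for Geyer's rule.

Several of our devices are borrowed:

- the forward–backward martingales of Lyons and Zheng (1988);
- the double-obstacle problem (Kinderlehrer and Stampacchia 1980), used as a splitting of Calderón–Zygmund type;
- good-$\lambda$ absorption (Burkholder and Gundy 1970);
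- conditioning on a small witness, as in sample compression (Littlestone and Warmuth 1986);
- the halving algorithm (Littlestone 1988) and its conversion into a small family of experts (Ben-David, Pál and Shalev-Shwartz 2009).

## 3 Uniform Consistency over Truncation Points

**Theorem 1 (Uniform consistency).** *If $g$ is summable and $M_n=o(n)$, then*
$$
\max_{1\le M\le M_n}|\hat V(M)-V(M)|\to0\quad\text{in probability.}
$$

Hence $\hat V(\hat M)\to\sigma^2$ for every data-dependent $\hat M$ such that $\hat M\to\infty$ and $\hat M/n\to0$ in probability. The same holds for data-dependent nonincreasing lag windows whose weights start at one, tend to one at each fixed lag, and vanish beyond $o_P(n)$. These estimators are convex combinations of the $\hat V(M)$. The proof is in Appendix S7.

### The initial sequence estimators

**Theorem 2 (Consistency under summability).** *If $g$ is summable, then $\hat m/n\to0$ in probability, and each of $\hat\sigma^2_{\rm pos}$, $\hat\sigma^2_{\rm mono}$ and $\hat\sigma^2_{\rm conv}$ converges in probability to $\sigma^2$.*

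Summability is what defines the target, so nothing is assumed beyond what is needed to pose the problem. At lags of order $n$, local sums of autocovariances have Brownian limits that take both signs. The rule therefore stops earlier, where Theorem 1 applies. Appendix S8 gives the details.

**Corollary 3 (Intervals with unknown dependence).** *Let $g$ be summable and let $\hat\sigma^2$ be any of the three estimators. Then $\hat\sigma^2/\hat\gamma_0\to\tau_{\rm int}(g)$ in probability, and the coverage of $\bar g\pm z_{\alpha/2}\hat\sigma/\sqrt n$ tends to exactly $1-\alpha$. These conclusions and Theorems 1 and 2 also hold from every initial law $\mu$ with $\|\mu P^k-\pi\|_{\rm TV}\to0$.*

## 4 Reversible Chains: Scales, Lags, and a Maximal Inequality

Sequences are indexed by $[1,n]$ and set to zero elsewhere. Define
$$
Q_M(x,y)=\sum_{|t-s|<M}x_sy_t .
$$
A random variable $X$ is *universally tight* if $\mathbb P(|X|>t)\le\varrho(t)$ for a function $\varrho(t)\to0$ that does not depend on the chain, on $g$, or on $n$.

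**Theorem 4 (Statistic-specific maximal inequality).** *If $n\|g\|_{-1}^2\le1$, then $\max_M|Q_M(g,g)|$ is universally tight.*

Choosing $M$ means choosing its dyadic scale and then a lag within that scale. We treat the two choices separately. Let $\operatorname{osc}(x;I)$ be the largest absolute sum of $x$ over a subinterval of $I$, and let $\operatorname{osc}(x)=\operatorname{osc}(x;[1,n])$. Let $\mathcal D_j$ be the partition of $[1,n]$ into consecutive batches of length $2^j$, the last possibly shorter.

**Proposition 5 (Choice of scale).** *If $n\|g\|_{-1}^2\le1$, then*
$$
\Omega=\sup_{j\ge0}\sum_{I\in\mathcal D_j}\operatorname{osc}(g;I)^2
$$
*is universally tight.*

At a given amplitude, the count of large batches changes at only a few scales, and a single batch witnesses each change. Conditionally on that batch, the past and the future are independent chains with the same kernel. We can therefore take a union bound over witnesses instead of scales. The proof is in Appendix S3.

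For $M\ge2$, let $b$ be the power of two with $b<M\le2b$, and put
$$
\Delta_M(x,y)=\sum_{b\le t-s<M}x_sy_t,\qquad \Delta^*(x,y)=\max_{M\ge2}|\Delta_M(x,y)| .
$$

**Proposition 6 (Choice of lag within a scale).** *If $n\|g\|_{-1}^2\le1$, then $\Delta^*(g,g)$ is universally tight.*

We mark the times at which the chain is active. A reversible chain rarely repeats a long gap between marks to high relative precision, and its marks rarely accumulate through many scales. The effect of any lag on the marks can then be reproduced predictably from a short code, which restores martingale concentration. The proof occupies Appendices S4 and S5.

## 5 Discussion and Conclusion

**Limitations and scope.** The convergence proved here is in probability. We do not prove almost sure convergence, which is the form in which Berg and Song describe the gap. The results give no rate, and Corollary 3 is not a finite-sample certificate. Both propositions use reversibility essentially. We have not optimized constants and report no experiments.

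**Summary.** For reversible chains, the condition that defines the asymptotic variance also makes truncated autocovariance sums uniformly consistent up to any lag $o(n)$. Geyer's three estimators are therefore consistent under summability alone, and their intervals have asymptotically exact coverage.

---

# Supplementary Material

## S1 Positioning against prior work

| Result | Assumptions | Truncation | Conclusion |
|---|---|---|---|
| Geyer; Kosorok; Dai–Jones | reversible, summable | initial sequence | conservative |
| Flegal–Jones | geometric ergodicity, higher moments | deterministic | strongly consistent |
| Berg–Song | reversible, spectral gap | different, tuned estimator | strongly consistent |
| Theorem 1 | reversible, summable | all lags up to $o(n)$ | uniformly consistent |
| Theorem 2 | reversible, summable | initial sequence | consistent |

## S2 Preliminaries

Through Appendix S6, $C$ denotes a universal constant. The variable $\lambda$ ranges over $\{2^i:i\in\mathbb Z\}$, and $|x|_p$ is the $\ell^p$ norm of a sequence. For any interval $D$ of lags,
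$$
\Big|\sum_{t-s\in D}x_sy_t\Big|\le\min\{|x|_1\operatorname{osc}(y),\ \operatorname{osc}(x)|y|_1\}.\tag{S1}
$$

For $w\in L^2(\pi)$ define
$$
F[w]_t=w(Z_t)-Pw(Z_{t-1}),\qquad B[w]_t=w(Z_{t-1})-Pw(Z_t),
$$
and put $S=(F+B)/2$ and $U=(F-B)/2$. Then $F$ is a forward and $B$ a backward martingale difference sequence, each with variance at most $2\mathcal E(w)$. The term $S[w]_t$ is the average of $(I-P)w$ at $Z_{t-1}$ and $Z_t$. The sequence $U[w]$ telescopes, so $\operatorname{osc}(U[w])\le2\|w\|_\infty$.

Call $g$ *smooth* if $g=(I-P)u$ with $u$ bounded. We have
$$
\|g\|^2\le2\|g\|_{-1}^2,\qquad \|(I-P)u\|_{-1}^2=\mathcal E(u)\le2\|u\|^2 .
$$
Smooth functions are therefore dense for $\|\cdot\|_{-1}$: cut off the spectrum near $1$, solve for $u$, and truncate $u$. If $g$ is summable, the approximants can also satisfy $P^ku\to0$ in $L^2$. To arrange this, subtract from $u$ the bounded function $\lim_kP^{2k}u$, its projection on the eigenvalues $\pm1$.

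Doob's inequality for $F[u]$ and $B[u]$, followed by density, gives
$$
\mathbb E\operatorname{osc}(g)^2\le Cn\|g\|_{-1}^2.\tag{S2}
$$

**Imported Lemma (Kipnis and Varadhan 1986).** *If $\|g\|_{-1}<\infty$, then $(n^{-1/2}\sum_{s\le nt}g_s)_{t\in[0,1]}$ converges weakly to $\sigma W$, where $W$ is a standard Brownian motion and $\sigma^2=2\|g\|_{-1}^2-\gamma_0$.*

**Lemma S1 (Splitting by amplitude).** *Let $\|g\|_{-1}<\infty$ and let $\omega\ge0$ be a bounded function. For each $\lambda$ there is a decomposition*
$$
g=(I-P)u_\lambda+\lambda^{-2}\omega u_\lambda+r_\lambda
$$
*with $|u_\lambda|\le\lambda$, $u_\lambda r_\lambda\ge0$ and $\mathcal E(u_\lambda)\le\|g\|_{-1}^2$. Moreover,*
$$
\sum_\lambda\Big(\lambda\|r_\lambda\|_1+\tfrac34\lambda^{-2}\pi(\omega u_\lambda^2)\Big)\le\|g\|_{-1}^2 .
$$

*Proof.* The functional
$$
J_\lambda(w)=2\langle g,w\rangle-\mathcal E(w)-\lambda^{-2}\pi(\omega w^2)
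$$
is concave and continuous. It attains its maximum $v_\lambda\in[0,\|g\|_{-1}^2]$ on the weakly compact convex set $\{|w|\le\lambda\}$, at some $u_\lambda$. Define $r_\lambda$ by the stated decomposition.

Optimality gives $\langle r_\lambda,w-u_\lambda\rangle\le0$ for every feasible $w$, so $u_\lambda r_\lambda=\lambda|r_\lambda|$. Hence
$$
\mathcal E(u_\lambda)\le\langle g,u_\lambda\rangle\le\|g\|_{-1}\mathcal E(u_\lambda)^{1/2}.
$$
By concavity,
$$
v_{\lambda/2}+\tfrac34(\lambda/2)^{-2}\pi(\omega u_{\lambda/2}^2)=J_\lambda(u_{\lambda/2})
\le v_\lambda+2\langle r_\lambda,u_{\lambda/2}-u_\lambda\rangle\le v_\lambda-\lambda\|r_\lambda\|_1 .
$$
Summing over $\lambda$ finishes the proof. ∎

## S3 Proof of Proposition 5

For fixed $n$, $\Omega$ is continuous in $(g_1,\dots,g_n)$. We may therefore assume $g=(I-P)u$ with $u$ bounded. Write $\mathsf e[w](z)=\mathbb E_z(w(Z_1)-w(Z_0))^2$. Apply Lemma S1 with $\omega=\mathsf e[u]$, for which $\pi\omega=2\|g\|_{-1}^2$.

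*Step 1: one clock for all amplitudes.* Define
$$
g'_\lambda(z)=\mathbb E_z\big[(u_\lambda(Z_0)+u_\lambda(Z_1))(u(Z_0)-u(Z_1))\big].
$$
The integrand is antisymmetric in $(Z_0,Z_1)$ and has second moment at most $4\pi(\omega u_\lambda^2)$. So $\langle g'_\lambda,f\rangle$ is half the expectation of its product with $f(Z_0)-f(Z_1)$. By Cauchy–Schwarz, $\|g'_\lambda\|_{-1}^2\le2\pi(\omega u_\lambda^2)$.

Lemma S1, with weight zero and amplitude $\lambda^2$, now gives
$$
g'_\lambda=(I-P)w_\lambda+r'_\lambda,\qquad |w_\lambda|\le\lambda^2,\qquad \|r'_\lambda\|_1\le2\lambda^{-2}\pi(\omega u_\lambda^2).
$$
Since $u_\lambda(I-P)u_\lambda\le u_\lambda g$,
$$
\mathsf e[u_\lambda]+(I-P)u_\lambda^2=2u_\lambda(I-P)u_\lambda\le2u_\lambda g\le g'_\lambda+\tfrac12\mathsf e[u_\lambda]+\tfrac12\omega .
$$
Put $\eta_\lambda=\lambda|r_\lambda|+2|r'_\lambda|$ and $c_\lambda=\omega+\eta_\lambda$. With $w'_\lambda=2w_\lambda-2u_\lambda^2$, so that $|w'_\lambda|\le4\lambda^2$, we obtain
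$$
\sum_\lambda\pi\eta_\lambda\le C\|g\|_{-1}^2,\qquad |g-(I-P)u_\lambda|\le\frac{c_\lambda}{\lambda},\qquad
\mathsf e[u_\lambda]\le c_\lambda+(I-P)w'_\lambda.\tag{S3}
$$

*Step 2: a conditional bound.* We claim that, for $\pi$-almost every $z$,
$$
\mathbb P_z\Big(\exists t:\ \Big|\sum_{s=0}^tg(Z_s)\Big|>32\lambda\ \text{ and }\ \sum_{s=0}^tc_\lambda(Z_s)\le\lambda^2\Big)\le\frac1{64}.\tag{S4}
$$
Let $\tau$ be the first $t$ at which the second sum exceeds $\lambda^2$, and let $X_t=\sum_{s=1}^tF[u_\lambda]_s$. For $t<\tau$, the first sum is within $3\lambda$ of $X_{t+1}$, by (S3). By (S3) and optional stopping,
$$
\mathbb E_zX_{\tau\wedge t}^2\le\mathbb E_z\sum_{s<\tau\wedge t}\mathsf e[u_\lambda](Z_s)\le\lambda^2+8\lambda^2 .
$$
Doob's inequality bounds the probability in (S4) by $9/29^2<1/64$.

*Step 3: a supermartingale in both directions.* Put $\ell=64\lambda$ and $c_\lambda(I)=\sum_{t\in I}c_\lambda(Z_t)$. Call a batch $I$ *big* if $\operatorname{osc}(g;I)>\ell$. Call it *lucky* if $\operatorname{osc}(g;I)>2\ell$ and $c_\lambda(I)\le\lambda^2$.

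In a big batch, consider the first time at which the oscillation so far exceeds $\ell$. If the batch is lucky, some sum starting at that time exceeds $\ell/2=32\lambda$ in absolute value. By (S4) and the strong Markov property,
$$
\mathbb P(I\text{ lucky}\mid\text{path before }I)\le\tfrac1{64}\,\mathbb P(I\text{ big}\mid\text{path before }I).
$$
Set $\chi(I)=\mathbf 1\{I\text{ lucky}\}-\frac18\mathbf 1\{I\text{ big}\}$. Since $e^{-1/8}(1+(e-1)/64)<1$, the conditional mean of $e^{\chi(I)}$ given the path before $I$ is at most one. The definition of $\chi$ is invariant under time reversal, so the same holds given the path after $I$.

*Step 4: a union bound over witnesses.* Let $Y_j=\sum_{I\in\mathcal D_j}\chi(I)$ and $y_\ell=\sup_jY_j^+$. The batches form a binary tree. Call a batch $J$ a *witness* if $\chi(J)$ differs from the sum of $\chi$ over its children, an empty sum being zero. This depends only on the path inside $J$.

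If $y_\ell>y>0$, the first level $j$ with $Y_j>y$ contains a witness. Given the path inside $J\in\mathcal D_j$, the parts before and after $J$ are independent. Step 3 then bounds the conditional mean of $e^{Y_j}$ by $e$. Therefore
$$
\mathbb P(y_\ell>y)\le e^{1-y}\,\mathbb E\,\#\{\text{witnesses}\}.
$$

Let $\mathcal N$ be the largest number of disjoint intervals on which $|\sum g_t|>\ell$. The function $\chi$ is a linear combination of the indicators of
$$
\{\operatorname{osc}>\ell\},\qquad\{\operatorname{osc}>2\ell\},\qquad\{\operatorname{osc}>2\ell,\ c_\lambda>\lambda^2\}.
$$
Each property passes from a batch to its parent, so it defines a subtree with at most $\mathcal N$ leaves. Its indicator fails to be additive only at the leaves and branch points of that subtree. Hence there are at most $6\mathcal N$ witnesses.

To bound $\mathcal N$, use Lemma S1 with weight zero and amplitude $\ell/8$ to write $g=(I-P)w+r$. On each interval counted by $\mathcal N$, either $\sum|r(Z_t)|>\ell/4$ or $|\sum F[w]_t|>\ell/2$. The expected number of intervals of the first kind is at most $4n\|r\|_1/\ell\le C/\ell^2$. For the second kind, stop the martingale each time it has moved more than $\ell/4$ since the previous stop. Each such interval contains a stop, and by orthogonality the expected number of stops is at most $C/\ell^2$.

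Thus $\mathbb P(y_\ell>y)\le\min\{1,C\ell^{-2}e^{-y}\}$, which gives $\mathbb Ey_\ell\le C/\ell$. For every $\Lambda$ we get $\mathbb E\sum_{\ell\le\Lambda}\ell^2y_\ell\le C\Lambda$. Also $y_\ell=0$ for $\ell\ge\operatorname{osc}(g)$. By (S2), $\sum_\ell\ell^2y_\ell$ is universally tight.

*Step 5: absorption.* Let $N_j(\ell)$ count the batches of $\mathcal D_j$ with oscillation above $\ell$. Then
$$
N_j(2\ell)\le\tfrac18N_j(\ell)+y_\ell+\#\{I\in\mathcal D_j:c_\lambda(I)>\lambda^2\}.
$$
A batch in the last count has $\omega(I)>\lambda^2/2$ or $\eta_\lambda(I)>\lambda^2/2$. Multiply by $4\ell^2$ and sum over $\ell$. The finite quantity $\Sigma_j=\sum_\ell\ell^2N_j(\ell)$ then satisfies
$$
\Sigma_j\le\tfrac12\Sigma_j+4\sum_\ell\ell^2y_\ell+C\sum_{t=1}^n\Big(\omega+\sum_\lambda\eta_\lambda\Big)(Z_t).
$$
The last two terms do not depend on $j$, and they are universally tight by Step 4 and (S3). Finally, $\sum_{I\in\mathcal D_j}\operatorname{osc}(g;I)^2\le4\Sigma_j$. ∎

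## S4 Marked times of a reversible chain

Let $f(z,z')\in[0,1]$ be symmetric, and let $(\xi_t)$ be i.i.d. uniform variables on $[0,1]$, independent of the chain. A time $t$ is a *mark* if $\xi_t<f(Z_{t-1},Z_t)$. Let $\kappa$ be the probability of this event and $\mathcal T$ the set of marks in $[1,n]$. Put $\mathcal F_t=\sigma(Z_s,\xi_s:s\le t)$.

For $K\ge2$, let $R$ be the least power of two with $R\ge K^{18}$. Call $\mathcal T$ *$K$-regular* if the following hold.

- **(R1)** $|\mathcal T|\le K^2$.
- **(R2)** The distances from any point of $\mathcal T$ to the others meet at most $10K^{3/4}$ of the scales $[2^j,2^{j+1})$.
- **(R3)** There are no $v_1,v_2\le v_3<v_4$ in $\mathcal T$ with $v_4-v_3\ge2R$ and $|(v_4-v_3)-(v_2-v_1)|\le(v_4-v_3)/R$.

**Lemma S2 (Regularity).** *If $n\kappa\le K$, then $\mathcal T$ is $K$-regular with probability at least $1-CK^{-1/8}$.*

*Proof.* By Markov's inequality, (R1) fails with probability at most $1/K$.

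*Step 1: reflection.* Let $q_{j,r}(z)$ be the probability of at least $r$ marks in $(0,2^j]$ given $Z_0=z$. Condition on $Z_c$ and use reversibility. This shows that $\langle q_{j,r},q_{j,r'}\rangle$ is the probability of at least $r$ marks in $(c-2^j,c]$ and at least $r'$ marks in $(c,c+2^j]$.

Take $r'=r$, and let $c\in[t_i,t_{i+1})$ lie between consecutive marks. The event requires $2^{j+1}>t_{i+r}-t_{i-r+1}$. So the sum of $2^{-j}$ over the $j$ for which it occurs is at most $4/(t_{i+r}-t_{i-r+1})$. Summing this over all $c$ in $r$ consecutive gaps gives at most $4$. Taking expectations over a long interval and dividing by its length, we obtain
$$
\sum_{j\ge0}2^{-j}\|q_{j,r}\|^2\le4\kappa/r.\tag{S5}
$$

*Step 2: property (R2).* Let $r=\lceil K^{3/4}\rceil$. Give weight $2^{-j}$ to each pair $(c,j)$, $c\in[1,n]$, for which one of the two windows above has at least $r$ marks and the other has at least one. By (S5) and Cauchy–Schwarz, the expected total weight is at most $8K/\sqrt r$.

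If (R2) fails at a mark $t$, then at least $2r+1$ scales occur on one side of $t$, say the right. Let $j$ be one of the largest $r$ of these. There are at least $r$ marks in $(t,t+2^{j-1})$ and one in $[t+2^j,t+2^{j+1})$. So the pairs $(c,j+1)$ with $c\in[t+2^{j-1},t+2^j)$ contribute weight $1/4$. The total weight is then at least $r/4$. This has probability at most $32Kr^{-3/2}\le32K^{-1/8}$.

*Step 3: a smoothing estimate.* Define
$$
\bar f(z)=\mathbb E_zf(Z_0,Z_1),\qquad G=\sum_{i=0}^{2n}P^i\bar f,\qquad f'=\bar f\,\mathbf 1\{G\le K^2\}.
$$
Call a mark $v$ *tame* if $G(Z_{v-1})\le K^2$. Stop at the first $t\in[0,n)$ with $G(Z_t)>K^2$. The strong Markov property shows that such a time exists with probability at most $3n\kappa/K^2\le3/K$. Otherwise all marks in $\mathcal T$ are tame.

For $R\le2^j\le n$, split $(2^j,2^{j+2}]$ into $3R$ intervals $D$ of length $2^j/R$, and put
$$
\varphi_j=\max_D\sum_{i\in D}P^{i-1}f'.
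$$
Given $\mathcal F_c$, the probability of a tame mark in any one interval $c+D$ is at most $\varphi_j(Z_c)$. Since $\|P^if'\|$ is nonincreasing, $\|\varphi_j\|^2\le3R(2^j/R)^2\|P^{2^j}f'\|^2$. Using also $\|P^if'\|^2=\langle f',P^{2i}f'\rangle$, we get
$$
\sum_j2^{-j}\|\varphi_j\|^2\le\frac6R\sum_{i=1}^n\|P^if'\|^2\le\frac6R\langle f',G\rangle\le\frac{6K^2\kappa}R.\tag{S6}
$$

*Step 4: property (R3).* Let $E_{c,j}$ be the event that all of the following hold:

- $[1,c]$ contains at most $K^2$ marks;
- $(c-2^j,c]$ contains a mark;
- some tame mark in $c+(2^j,2^{j+2}]$ is within $2^{j+2}/R$ of $v_3+v_2-v_1$, for some marks $v_1,v_2,v_3\in[1,c]$.

Each triple involves at most ten of the intervals $c+D$. Conditioning on $\mathcal F_c$ therefore gives $\mathbb P(E_{c,j})\le10K^6\langle q_{j,1},\varphi_j\rangle$.

Suppose that (R1) holds, all marks in $\mathcal T$ are tame, and (R3) fails with $v_4-v_3\in[2^{j+1},2^{j+2})$. Then $2^j\ge R$, and $E_{c,j}$ occurs for all $2^j$ values $c\in[v_3,v_3+2^j)$. By (S5), (S6) and Cauchy–Schwarz, this has probability at most
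$$
\sum_j2^{-j}\sum_{c=1}^n\mathbb P(E_{c,j})\le10K^6\,n\sqrt{4\kappa}\sqrt{6K^2\kappa/R}\le50/K.\qquad∎
$$

For $b<M\le2b$ as in Section 4, let $A_t^M=\{s\in\mathcal T:b\le t-s<M\}$. A *rule* outputs, at each time $t$, a set $A_t\subseteq\mathcal T\cap[1,t)$ determined by $\mathcal T\cap[1,t)$.

**Lemma S3 (Short codes for lags).** *There is a fixed family of at most $\exp(CK^{3/4}\log^2K)$ rules with the following property. For every $K$-regular $\mathcal T$ and every $M\ge2$, there is a rule such that, for each $s\in\mathcal T$, the times $t\in[1,n]$ with $s\in A_t\triangle A_t^M$ form at most two mark-free intervals.*

*Proof.* List the marks as $t_1<t_2<\cdots$ and let $\psi(x)=\#\{l:t_l\le x\}$. Then
$$
A_t^M=\{t_l:\psi(t-M)<l\le\psi(t-b)\}.
$$
If this set is empty at every mark, use the empty rule. Otherwise let $t_{i_0}$ be the first mark at which it is nonempty, and put $l_0=\psi(t_{i_0}-b)$. The difference $t_{i_0}-t_{l_0}$ lies in $[b,2b)$ and so determines $b$.

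*Step 1: halving.* From time $t_{i_0}$ on, maintain an interval $(\alpha,\beta]$ containing $M$, initially $(b,2b]$. Let $\tilde M$ be its midpoint. At each later mark $t_i$, predict $l=\psi(t_i-M)$ by $\psi(t_i-\tilde M)$. If the prediction is too small, set $\beta=t_i-t_l$. If it is too large, set $\alpha=t_i-t_{l+1}$. Either update keeps $M$ in the interval and at least halves its length.

*Step 2: there are few mistakes.* Let the mistakes occur at $\tau_1<\dots<\tau_L$. Write the $i$th new endpoint as $d_i=\tau_i-s_i$ with $s_i\in\mathcal T$, and let $\delta_i\ge1$ be the new length. Two successive updates move either the same endpoint or opposite endpoints. In both cases,
$$
\delta_{i+1}\le|d_{i+1}-d_i|\le\delta_i .
$$
Apply (R3) with $v_4=\tau_{i+1}$ and $v_1=s_i$, taking $v_3$ and $v_2$ to be the larger and smaller of $\tau_i$ and $s_{i+1}$. This gives
$$
\min\{\tau_{i+1}-\tau_i,\ d_{i+1}\}<2R\delta_i .
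$$
For $i\ge\log_2(2R)$ we have $2R\delta_i\le b\le d_{i+1}$, so $\tau_{i+1}-\tau_i<2R\delta_i$. For these $i<L$, the points $p_i=(s_i,\tau_i)$ satisfy
$$
\delta_{i+1}/2\le|p_{i+1}-p_i|_\infty\le3R\delta_i .
$$
Consequently,
$$
\max\{|p_i-p_L|_\infty,\ |p_{i+1}-p_L|_\infty\}\in[\delta_{i+1}/4,\ 6R\delta_i].
$$
Indices $i$ that are $\log_2R+7$ apart give values on distinct dyadic scales. Each value is a distance from $s_L$ or $\tau_L$ to another mark. So (R2) yields $L\le CK^{3/4}\log K$.

*Step 3: the rule.* The code consists of $(i_0,l_0)$ and the pairs $(i,\psi(t_i-M))$ for $i=i_0$ and for each mark $t_i$ with a mistake. By (R1) and Step 2, at most $\exp(CK^{3/4}\log^2K)$ codes are needed. A code allows Step 1 to be replayed without knowing $M$.

For $t\le t_{i_0-1}$, output the empty set. Afterwards, output $\{t_l:\underline l_t<l\le\overline l_t\}$, with the indices defined as follows.

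- The upper index $\overline l_t$ is $l_0$ up to time $t_{i_0}$ and $\psi(t-b)$ later.
- The lower index $\underline l_t$ is the running maximum of a guess. On $(t_{i-1},t_i]$ the guess is $l$ if $(i,l)$ is one of the listed pairs. Otherwise, and after the last mark, it is $\psi(t-\tilde M)$.

These quantities depend only on marks before $t$. On a path for which a code's instructions are undefined, its rule outputs the empty set.

For the correct code, the guess is nondecreasing within each gap and is right at each mark. Hence $A_t=A_t^M$ at every mark. Both indices are nondecreasing, so $\{t:s\in A_t\}$ is an interval. It contains the same marks as the interval $\{t:s\in A_t^M\}$, which proves the claim. ∎

## S5 Proof of Proposition 6

**Lemma S4 (A lagged path against a martingale).** *Let $n\mathcal E(w)\le4$ and $n\mathcal E(w')\le4$. Let $x$ be $S[w]$ or $U[w]$, and let $y=F[w']$. For every $k\ge2$, with probability at least $1-Ck^{-1/50}$,*
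$$
\Delta^*(x,y)\le k^3\operatorname{osc}(x)+Ck^{-1/50}.
$$
*The same bound holds for $\Delta^*(B[w'],x)$.*

*Proof.* The last assertion follows from the first by time reversal.

*Step 1: marks.* Let $a(z,z')$ be the sum, over $v\in\{w,w'\}$, of
$$
(v(z')-Pv(z))^2+\operatorname{Var}_zv(Z_1)
$$
and the same expression with $z$ and $z'$ exchanged. Put $a_t=a(Z_{t-1},Z_t)$, so that $n\,\mathbb Ea_t\le64$.

Let $F$ denote $F[w]$ or $F[w']$. As in Bercu and Touati (2008), the inequality $e^{s-s^2/2}\le1+s+s^2/2$ gives, for $\mathcal F_{t-1}$-measurable $\theta$,
$$
\mathbb E\big[\exp(\theta F_t-\theta^2a_t/2)\mid\mathcal F_{t-1}\big]\le1.\tag{S7}
$$

Call $t$ a *$k$-mark* if $\xi_t<ka_t/64$. These sets increase with $k$, and the number $N_k$ of $k$-marks in $[1,n]$ has mean at most $k$.

Given the chain, $t$ is unmarked with probability at most $e^{-ka_t/64}$. Take $\theta=\pm\sqrt{k/32}$. By (S7), the process $\exp(\theta\sum F_t)$, started at time zero or after a mark and killed at the next mark, is a supermartingale. Apply its maximal inequality at level $k^2$ and sum over the starting times. Outside an event of probability $C/k$, every sum of $F$ over a mark-free interval is then at most
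$$
\varepsilon_k=24k^{-1/2}\log k
$$
in absolute value. By reversal the same holds for $B[w]$, and hence for $x$.

*Step 2: chaining.* Form $x^k$ by moving each term of $x$ to the first $k$-mark at or after it, discarding the terms after the last mark. This sequence is adapted, and $x^k=x$ for all large $k$. By (S1),
$$
\Delta^*(x^k,y)\le N_k\operatorname{osc}(x)\operatorname{osc}(y)\le k^3\operatorname{osc}(x)
$$
outside an event of probability $C/k$. It remains to show, for $h=x^{2k}-x^k$, that $\Delta^*(h,y)\le Ck^{-1/50}$ outside an event of probability $Ck^{-1/50}$. Summing this over $k,2k,4k,\dots$ proves the lemma.

*Step 3: one link of the chain.* Put $K=2k^{6/5}$ and let $\mathcal T$ be the set of $K$-marks, which contains the support of $h$. By Step 1, Lemma S2 and Markov's inequality, the following hold outside an event of probability $Ck^{-0.04}$:

- $\operatorname{osc}(h)\le6\varepsilon_k$ and $N_{2k}\le k^{1.04}$;
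- $\sum_ta_t\le k^{0.04}$;
- $\mathcal T$ is $K$-regular;
- sums of $y$ over intervals free of $K$-marks are at most $\varepsilon_K$ in absolute value.

We have $\Delta_M(h,y)=\sum_ty_t\sum_{s\in A_t^M}h_s$. Replace $A_t^M$ by the output $A_t$ of the rule from Lemma S3. The sum changes by at most
$$
2\varepsilon_K|h|_1\le12\,\varepsilon_K\varepsilon_kk^{1.04}\le Ck^{-0.06}\log^2k .
$$

For each rule, let $H_t$ be $\sum_{s\in A_t}h_s$ clipped to $[-6\varepsilon_k,6\varepsilon_k]$. It is predictable. The clipping is inactive on the event above, because $A_t$ consists of consecutive marks. By (S7),
$$
\mathbb P\Big(\Big|\sum_tH_ty_t\Big|>\zeta,\ \sum_ta_t\le k^{0.04}\Big)\le2\exp\Big(-\frac{\zeta^2}{72\,\varepsilon_k^2k^{0.04}}\Big).
$$
Take $\zeta=C\varepsilon_kk^{0.02}K^{3/8}\log K$ with $C$ large. The union over all rules then has probability at most $C/k$, and $\zeta\le Ck^{-0.03}\log^2k$. ∎

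We now prove the proposition. Apply Lemma S1 with $\omega=0$.

*Step 1: reduction to $S=S[u_1]$.* Let $g'=(I-P)u_1=g-r_1$. Since $\mathbb E\sum_t|r_1(Z_t)|\le1$, inequalities (S1) and (S2) allow us to replace $g$ by $g'$.

Next, $g'_t-S_t=(g'(Z_t)-g'(Z_{t-1}))/2$ telescopes. For any sequence $x$, Cauchy–Schwarz therefore bounds both $\Delta^*(x,g'-S)$ and $\Delta^*(g'-S,x)$ by
$$
(|x|_2+\operatorname{osc}(x))\Big(\sum_{t=0}^ng'(Z_t)^2\Big)^{1/2}.
$$
Here the oscillation term accounts for ranges cut off at $0$ or $n$. The bound is universally tight for $x=g'$ and for $x=S$. So it suffices to treat
$$
\Delta_M(S,S)=\Delta_M(S,F[u_1])-\Delta_M(S,U[u_1]).
$$
The maximum of the first term is universally tight by Lemma S4 with $k$ large.

*Step 2: summing over amplitudes.* Write $S^\lambda=S[u_\lambda]$ and $\partial S^\lambda=S^\lambda-S^{\lambda/2}$, and likewise for $F$, $B$ and $U$. All these sequences tend to zero with $\lambda$. Telescoping, and using $S=B+U$ and $U=F-S$, we obtain
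$$
\Delta_M(S^1,U^1)=\sum_{\lambda\le1}\Big[\Delta_M(\partial S^\lambda,U^{\lambda/2})-\Delta_M(U^\lambda,\partial S^\lambda)+\Delta_M(U^\lambda,\partial F^\lambda)+\Delta_M(B^\lambda,\partial U^\lambda)\Big].
$$

The term $\partial S^\lambda_t$ is an average of two values of $r_{\lambda/2}-r_\lambda$. By (S1), the expected total of the maxima of the first two terms is at most
$$
Cn\sum_\lambda\lambda(\|r_\lambda\|_1+\|r_{\lambda/2}\|_1)\le C .
$$

For the last two terms, apply Lemma S4 with $k=k_0\lambda^{-1/4}$, where $k_0\ge2$. Both $U^\lambda$ and $\partial U^\lambda$ have oscillation at most $3\lambda$. So the two maxima are at most $Ck_0^3\lambda^{1/4}+C\lambda^{1/200}$, outside an event of probability $Ck_0^{-1/50}\lambda^{1/200}$. Their sum over $\lambda\le1$ is at most $Ck_0^3$ with probability at least $1-Ck_0^{-1/50}$. ∎

## S6 Proof of Theorem 4

Write $Q_M=Q_M(g,g)$, and note that $Q_1\le\Omega$. For $b=2^j$,
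$$
0\le\sum_{M=1}^bQ_M=\sum_{c\in\mathbb Z}\Big(\sum_{c<t\le c+b}g_t\Big)^2\le4b\,\Omega .
$$
The last inequality holds because each window meets at most two batches of $\mathcal D_j$, and each batch meets fewer than $2b$ windows.

Applying this with $b$ and $2b$ shows that the average of $Q_M$ over $b<M\le2b$ is at most $8\Omega$ in absolute value. On that range, $Q_M=Q_b+2\Delta_M(g,g)$. Hence
$$
\max_M|Q_M|\le8\Omega+4\Delta^*(g,g),
$$
and Propositions 5 and 6 finish the proof. ∎

## S7 Proof of Theorem 1

Constants may now depend on the functions involved.

*Step 1: distant lags.* Let $x_s=x(Z_{s-1},Z_s)$ be square integrable, and let $P^Kf\to0$ in $L^2$. We claim that
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb E\max_{|l|>K}\Big|\frac1n\sum_{1\le s,\,s+l\le n}x_sf(Z_{s+l})\Big|=0.\tag{S8}
$$

First let $x$ and $f$ be any bounded functions. For $l>K$, write
$$
f(Z_{s+l})=P^Kf(Z_{s+l-K})+\sum_{i=0}^{K-1}\big[P^if(Z_{s+l-i})-P^{i+1}f(Z_{s+l-i-1})\big].
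$$
For each $i$, the bracket times $x_s$ is a bounded martingale difference in $s$. By Azuma's inequality and a union bound over $l$, these terms contribute $O(K\sqrt{\log n/n})$. The first term contributes at most $\|x\|\,\|P^Kf\|$ by Cauchy–Schwarz. Negative $l$ are handled by reversal.

The limit superior in (S8) is therefore at most $2\|x\|\,\|P^Kf\|$. Cauchy–Schwarz and $L^2$ approximation extend this bound to all square-integrable $x$ and $f$, which proves (S8).

*Step 2: smooth statistics.* Let $g=(I-P)u$ with $u$ bounded and $P^ku\to0$. Put $F=F[u]$ and $\phi_t=Pu(Z_t)$. Then $g_t-F_t=\phi_{t-1}-\phi_t$, so
$$
Q_M(g,g)-Q_M(F,F)=\sum_s(g_s+F_s)\big(\phi_{(s-M)\vee0}-\phi_{(s+M-1)\wedge n}\big).
$$
Up to $O(M)$ boundary terms, this is a difference of two sums covered by (S8).

Next write $Q_M(F,F)=\sum_tF_t^2+2X_M$, where $X_M=\sum_{0<t-s<M}F_sF_t$. By the ergodic theorem, $n^{-1}\sum_tF_t^2\to\|u\|^2-\|Pu\|^2=\sigma^2$. Two applications of Burkholder's inequality give
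$$
\|X_M-X_{M'}\|_4\le C\sqrt{n|M-M'|}.
$$
Dyadic chaining then gives $\|\max_{M\le M_n}|X_M|\|_4\le C\sqrt{nM_n}=o(n)$. Thus, for every $\eta>0$,
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\max_{K<M\le M_n}|n^{-1}Q_M(g,g)-\sigma^2|>\eta\Big)=0.\tag{S9}
$$

*Step 3: approximation.* Let $g$ be summable, and choose $g^\circ$ as in Step 2 with $\|g-g^\circ\|_{-1}\le\varepsilon\le1$. Put
$$
f_\pm=\varepsilon^{-1/2}(g-g^\circ)\pm\varepsilon^{1/2}(g+g^\circ).
$$
Then $\|f_\pm\|_{-1}^2\le C\varepsilon$, and
$$
Q_M(g,g)-Q_M(g^\circ,g^\circ)=\tfrac14\big[Q_M(f_+,f_+)-Q_M(f_-,f_-)\big].
$$
By Theorem 4, the maximum of this difference over $M$ is at most $C\varepsilon n$ times a universally tight variable. Also $\sigma^2$ is continuous for $\|\cdot\|_{-1}$. Letting $\varepsilon\to0$ proves (S9) for $g$.

*Step 4: centering.* At each lag, subtracting $\bar g$ changes the sum of products by at most $3\operatorname{osc}(g)^2/n$. By (S2),
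$$
\max_{M\le M_n}|\hat V(M)-n^{-1}Q_M(g,g)|=O_P(M_n/n).
$$
For each fixed $M$, the ergodic theorem gives $\hat V(M)\to V(M)$. Since $V(M)\to\sigma^2$, the theorem follows from (S9). ∎

## S8 Proofs of Theorem 2 and Corollary 3

*Step 1: the rule stops early.* Fix $\varepsilon\in(0,1)$, an integer $L$, and a nonzero $C^\infty$ function $\varphi\ge0$ supported in $(0,1)$. For $0<h<\varepsilon/(L+1)$ and $a=1,\dots,L$, put
$$
\varphi_a(x)=\varphi(x/h-a),\qquad A_{n,a}=\sum_k\varphi_a(2k/n)\hat\Gamma_k .
$$
If $2\hat m>\varepsilon n$, then every $A_{n,a}$ is nonnegative.

By (S8) and the centering bound above, $\max_{l\ge hn}|\hat\gamma_l|\to0$ in probability. Since $\varphi_a$ is Lipschitz,
$$
A_{n,a}=\sum_l\varphi_a(l/n)\hat\gamma_l+o_P(1).
$$
Sum by parts in both time variables and apply the Imported Lemma. Jointly in $a$,
$$
A_{n,a}\Rightarrow\sigma^2\int_0^1\!\!\int_0^1\varphi_a(t-s)\,dW^\circ_s\,dW^\circ_t,\qquad W^\circ_t=W_t-tW_1 .
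$$
This is a fixed-bandwidth limit of the kind studied by Kiefer and Vogelsang (2005).

The terms containing $W_1$ are $O(h)$ in $L^1$. The remaining term is $\sigma^2I_a$, where
$$
I_a=\int_0^1Y_a(t)\,dW_t,\qquad Y_a(t)=\int_0^t\varphi_a(t-s)\,dW_s .
$$
The Gaussian processes $Y_a$ have dependence range at most $(L+1)h$, and the $\varphi_a$ have disjoint supports. Hence, as $h\to0$,
$$
h^{-1}\int_0^1Y_aY_{a'}\,dt\to\mathbf 1\{a=a'\}\int\varphi^2\quad\text{in }L^2 .
$$
By the martingale central limit theorem, $h^{-1/2}(I_1,\dots,I_L)$ tends to a vector of independent, centered, nondegenerate Gaussians.

Apply the portmanteau theorem first as $n\to\infty$ and then as $h\to0$. This gives $\limsup_n\mathbb P(2\hat m>\varepsilon n)\le2^{-L}$. Since $L$ is arbitrary, $\hat m/n\to0$ in probability.

*Step 2: the upper bound.* By Step 1, there is a deterministic $M_n=o(n)$ with $\mathbb P(2\hat m\le M_n)\to1$. Also $\hat m\ge1$ eventually, because $\Gamma_0>0$. Theorem 1 and $\Gamma_k\ge0$ give
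$$
\hat\sigma^2_{\rm pos}=\hat V(2\hat m)=V(2\hat m)+o_P(1)\le\sigma^2+o_P(1).
$$

*Step 3: the lower bound.* This part is Geyer's, and we include a short proof. For $\eta>0$, the sequence $(\Gamma_k-\eta)^+$ is convex, nonincreasing and finitely supported. Since $\hat\Gamma_k\to\Gamma_k$ for each $k$, it eventually lies below the monotone sequence, and hence below the convex one. Thus
$$
\liminf_n\hat\sigma^2_{\rm conv}\ge-\gamma_0+2\sum_k(\Gamma_k-\eta)^+ .
$$
The right side increases to $\sigma^2$ as $\eta\downarrow0$. Together with $\hat\sigma^2_{\rm conv}\le\hat\sigma^2_{\rm mono}\le\hat\sigma^2_{\rm pos}$, this proves Theorem 2. ∎

*Proof of Corollary 3.* In the stationary case, combine Theorem 2, the Imported Lemma and Slutsky's lemma.

For an initial law $\mu$, couple the chain with a stationary copy so that the two agree from a fixed time on. By hypothesis, this can be done with probability arbitrarily close to one. On the coupling event, the two centered sequences differ by $O_P(1)$ in $\ell^1$ and have oscillation $O_P(\sqrt n)$. By (S1), the two versions of $\hat V(M)$ differ by $O_P(n^{-1/2})$, uniformly in $M$.

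Theorem 1 therefore transfers, and so does the convergence in probability of each $\hat\gamma_k$. The limits of the $A_{n,a}$ transfer as well, since these are sums of increments of $\hat V$ with weights of bounded variation. The two sample means differ by $O_P(1/n)$, so the central limit theorem also transfers. Steps 1–3 now apply, with convergence in probability throughout. ∎
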